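# Group Membership without a Bonferroni Correction: Sharp Panel Lengths under Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how long a panel must be before a joint confidence set can declare all members of a latent group significant. Observations are independent over units and periods, group coefficients are known, and coverage is required when every unit has its own unknown error distribution. We construct a joint confidence set that links units with similar empirical distributions and pools their unit-wise sets. Its non-coverage probability obeys a finite-sample bound that does not involve the number of units $N$. In two families of i.i.d. designs, it attains the shortest possible panel length, including the constant, without knowing the design. For fixed designs that satisfy compactness and continuity conditions, this length is $\log N$ divided by the smaller of a Chernoff information and a Kullback–Leibler divergence. Sets built unit by unit, such as the Bonferroni sets of Dzemski and Okui, can need arbitrarily many times as long a panel. For two groups with a vanishing difference in means and a common error distribution with variance $\sigma^2$, Fisher information $I$ and more than two moments, the best unit-by-unit set needs $\min\{I\sigma^2,4\}$ times as long a panel. If $I\sigma^2>4$, there are panel lengths at which all memberships can be estimated without error but cannot be confirmed.

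**Keywords:** Panel data, grouped heterogeneity, confidence set, exact recovery, lower bound, single linkage

**JEL codes:** C12, C23, C38

## 1. Introduction

Grouped panel models sort units into a few latent classes with common coefficients. Dzemski and Okui (2018), henceforth DO, measure the uncertainty of this sorting by a joint confidence set for the vector of memberships. They take the product of $N$ unit-wise sets, each with error probability $\alpha/N$. Their Theorem 1 shows that, for independent units, this product overcovers by only about $\alpha^2/2$. They conclude that the Bonferroni correction costs little power.

This paper asks how much any other construction could gain. We measure power by the number of periods $T$ needed to *resolve* a group, that is, to make all its members jointly significant. DO point out that once every unit is jointly significant, comparisons of estimated clusters can be read as comparisons of population groups. We assume throughout that observations are independent over units and periods and that the coefficients are known.

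Our first result is a confidence set that needs no correction for $N$. We link units whose empirical distributions are close. For each unit, we report every group that some unit in its connected component accepts. If the unit-wise sets have error probability $\gamma$, the joint error probability is at most $4(G+2)m\gamma$. Here $G$ is the number of groups and $m$ is an integer that the user chooses freely. The bound holds in finite samples and places no restriction on the marginal distributions.

Our second result is that this *linked set* cannot be improved. We show this for fixed designs under regularity conditions, and for two groups whose means are close. In both cases we also find the thresholds for point estimation and for *separable* sets, in which each unit's set depends only on its own data.

For example, let two group means differ by $\delta\to0$. Let the errors share a distribution with variance $\sigma^2$, Fisher information $I$ and more than two moments. The critical values of $T\delta^2/\log N$ are as follows.

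| Task | Threshold |
|---|---|
| Estimate all memberships correctly | $8/I$ |
| Resolve them by a valid confidence set | $\max\{8/I,\ 2\sigma^2\}$ |
| Resolve them by a valid separable set | $8\sigma^2$ |

For normal errors the three numbers agree. For Laplace errors the linked set halves the required panel length, and for uniform errors it divides it by four. No error distribution allows a larger gain. When the groups stay a fixed distance apart, the gain is unbounded. In one example, the linked set needs a number of periods that does not depend on $N$, whereas every separable set needs at least about $\log_2N$.

These findings are compatible with DO's Theorem 1. They show that nearly exact coverage does not imply nearly optimal power. They describe theoretical limits, and the constants in our procedure are too large for panels as short as those in DO's applications.

Section 2 reviews related work and Section 3 states the model. Section 4 presents the linked set and Section 5 the thresholds. Proofs are collected in the Appendix.

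## 2. Related Literature

The closest work is DO, published as Dzemski and Okui (2024). Dzemski and Okui (2021) study estimation when error variances diverge, and Nishi and Okui (2026) use membership sets for inference on unit-specific coefficients. We know of no earlier lower bound for joint membership sets under unknown unit-specific error distributions. Su (2027) derives optimal widths of simultaneous intervals relative to a Gaussian critical value. Under independence, that benchmark is of Bonferroni size.

The role of Chernoff information in the *estimation* of labels is known (Abbe and Sandon 2015; Dreveton et al. 2024). We include estimation thresholds only for comparison. The second term in our threshold arises from the coverage requirement. Its proof uses the truncated second-moment method of sparse detection (Ingster 1997) and a form of remote contiguity (Kleijn 2021).

In multiple testing, Peña, Habiger, and Wu (2011) optimize the allocation of error probability across tests. Every fixed allocation yields a separable set. Barber and Samworth (2025) allow pooling across tests but control the false discovery rate. Khaleghi et al. (2016) cluster time series by distances between empirical distributions and prove consistency.

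Our coverage proof combines two classical ideas. One derives the growth of neighborhoods from a Poincaré inequality (Gromov and Milman 1983; Boucheron, Lugosi, and Massart 2013, Chapter 3). The other is a leave-one-out count of essential observations, as used for support vectors (Vapnik 1998). The large-deviation bound in Lemma B.3 follows Csiszár (1984), and the separable test in Theorem 2 is a variant of that of Zeitouni and Gutman (1991).

## 3. Setting

Unit $i=1,\dots,N$ belongs to an unknown group $g_i^0\in\mathbb G=\{1,\dots,G\}$, and
$$y_{it}=x_{it}'\beta_{g_i^0}+u_{it},\qquad t=1,\dots,T.$$
Write $z_{it}=(y_{it},x_{it}')'\in\mathbb R^p$, $Z_i=(z_{i1},\dots,z_{iT})$ and $g^0=(g_1^0,\dots,g_N^0)$. A constant regressor is omitted from $z_{it}$.

**Assumption 1.** The $NT$ vectors $z_{it}$ are independent.

Theorem 1 needs only this assumption. For the thresholds we also fix disjoint classes $\mathcal F_1,\dots,\mathcal F_G$, where $\mathcal F_g$ contains the distributions of $z_{it}$ that the model permits in group $g$. Let $\mathbb P_N$ contain all processes that satisfy Assumption 1 and have $z_{it}\sim F_i\in\mathcal F_{g_i^0}$ for every $i$ and $t$. Both $g^0$ and the $F_i$ are otherwise arbitrary.

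**Example 1** (Grouped regression). Let the $\beta_g$ be distinct. Let $\mathcal F_g$ consist of the distributions for which $\mathbb E[y-x'\beta_g\mid x]=0$, $\mathbb E\|z\|^8\le\kappa$ and $\mathbb E[xx']$ has no eigenvalue below $1/\kappa$. These classes are disjoint. They are weakly compact by tightness and uniform integrability.

**Example 2** (Group means with unrestricted variances). Let $y_{it}=\mu_{g_i^0}+u_{it}$, as in Appendix G of DO. Fix $q>2$ and $\kappa$. Let $\mathcal F_g$ consist of the distributions of $\mu_g+u$ with
$$\mathbb Eu=0,\qquad 0<\mathbb Eu^2<\infty,\qquad \mathbb E|u|^q\le\kappa(\mathbb Eu^2)^{q/2}.\tag{1}$$

## 4. Procedure

### 4.1. Definitions

Fix $0<\alpha<1$ and let $T$ depend on $N$. A joint confidence set $\widehat C\subset\mathbb G^N$ is *valid* if
$$\liminf_{N\to\infty}\ \inf_{P\in\mathbb P_N}P(g^0\in\widehat C)\ge1-\alpha .$$

It *resolves group $g$* if it is non-empty and each of its elements assigns $g$ to every unit with $g_i^0=g$. Thus it resolves all groups exactly when $\widehat C=\{g^0\}$.

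It is *separable* if $\widehat C=C_1(Z_1)\times\dots\times C_N(Z_N)$ for some non-random maps $C_i$. With known coefficients and least-squares membership estimates, DO's SNS, MAX and QLR sets without unit selection are separable.

### 4.2. Motivation

Suppose that a unit's time series falls in a region where its true group is rejected. That region has small probability. With independent periods, a slightly larger region is many times as likely. So if a panel is likely to contain one such unit, it should contain many more that are slightly less extreme, and so on, down to units that accept the true group.

A false rejection should therefore be connected, through other units, to an acceptance. We discard all rejections that are connected in this way.

### 4.3. The linked set

Let $\nu$ be the standard normal distribution on $\mathbb R^p$. We identify distributions with their distribution functions and use the Cramér–von Mises distance
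$$\rho(F,F')=\|F-F'\|_{L^2(\nu)} .$$
For time series $z,z'$ with empirical distributions $\hat F_z,\hat F_{z'}$, write $\rho(z,z')=\rho(\hat F_z,\hat F_{z'})$.

Choose an integer $1\le m\le N-2$, a number $0<\gamma\le1/4$, and a measurable unit-wise set $C(z)\subset\mathbb G$, possibly empty, with
$$P\big(g_i^0\notin C(Z_i)\big)\le\gamma\quad\text{for all }i.\tag{2}$$

The procedure has three steps.

1. Compute the largest spacing that $m+1$ units achieve,
$$\hat r=\max_{|U|=m+1}\ \min_{i,j\in U,\ i\ne j}\rho(Z_i,Z_j).$$
2. Link $i$ and $j$ if $\rho(Z_i,Z_j)\le\hat r+w$, where $w=2\log_2(1/\gamma)/\sqrt T$.
3. Let $\widehat C_i^{\rm L}$ be the union of $C(Z_j)$ over all $j$ in the connected component of $i$. Report $\widehat C^{\rm L}=\widehat C_1^{\rm L}\times\dots\times\widehat C_N^{\rm L}$.

**Theorem 1.** *Under Assumption 1 and (2),*
$$P\big(g^0\notin\widehat C^{\rm L}\big)\le\sum_{i=1}^NP\big(g_i^0\notin\widehat C_i^{\rm L}\big)\le4(G+2)\,m\gamma .$$

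The factor $4(G+2)m$ takes the place of the Bonferroni factor $N$. Periods need not be identically distributed, so the theorem also covers time-varying coefficients.

*Remark 1.* Lengthening the links can only raise coverage. The farthest-point algorithm with $m$ centers gives a covering radius $R$ with $R\le\hat r\le2R$ (Gonzalez 1985). All our results remain true with $2R$ in place of $\hat r$, which avoids the search over subsets.

*Remark 2.* If the coefficients are unknown, replace $C(z)$ by its union over a confidence region for them. If the region has error probability $\xi$, the bound on non-coverage rises by $\xi$. The thresholds below are for known coefficients.

## 5. Asymptotic results

### 5.1. Asymptotic framework

Coverage is required over all of $\mathbb P_N$, while power is evaluated at a *design*. In a design, the pairs $(g_i^0,F_i)$ are i.i.d. Group $g$ has a fixed probability $\pi_g>0$, and its members draw $F_i$ from a distribution $\Pi_g$ on $\mathcal F_g$. The resulting law $P^*$ is a mixture of elements of $\mathbb P_N$.

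In each regime below, a number $\tau\in(0,\infty)$ measures the panel length. Fix a group $g$. A confidence set succeeds if it resolves $g$. An estimator succeeds if it returns exactly $\{i:g_i^0=g\}$. A class of procedures *has threshold* $\tau_0$ if the following two statements hold under $P^*$:

- For $\tau>\tau_0$, some member succeeds with probability tending to one.
- For $\tau<\tau_0$, every member succeeds with probability at most $\alpha+o(1)$.

Procedures may be tailored to the design, so the lower bounds apply even to a researcher who has guessed it correctly. The linked set does not use the design.

In Theorems 2 and 3 we take
$$m\to\infty,\qquad m\le\log\log N,\qquad\gamma=m^{-2}.\tag{3}$$
By Theorem 1, coverage then tends to one uniformly. The linked set can therefore be intersected with any valid set, such as DO's, without losing validity. This is useful below the threshold, where the linked set alone may be uninformative.

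### 5.2. Fixed designs

Let $K(Q\|F)$ denote the Kullback–Leibler divergence.

**Assumption 2.**

(i) The classes $\mathcal F_g$ are weakly closed and do not depend on $N$.

(ii) Each $\Pi_g$ is fixed and has weakly compact support $\mathcal H_g\subset\mathcal F_g$. For every $Q$, the map $F\mapsto K(Q\|F)$ is upper semicontinuous on $\mathcal H_g$.

(iii) $T/\log N\to\tau$.

Part (ii) holds whenever $\mathcal H_g$ is finite. It also holds if the regressors have a common distribution and the errors are independent of them and normal, with $\sigma_i$ ranging over a compact subset of $(0,\infty)$.

The Chernoff information between two sets of distributions is
$$\mathrm{Ch}(\mathcal A,\mathcal B)=\inf_{F\in\mathcal A,\ F'\in\mathcal B}\ \inf_Q\ \max\{K(Q\|F),K(Q\|F')\}.$$
Define three numbers in $[0,\infty]$ by
$$\frac1{\tau_g^{\rm est}}=\min_{h\ne g}\mathrm{Ch}(\mathcal H_g,\mathcal H_h),\qquad
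\frac1{\tau_g^{\rm imp}}=\min_{h\ne g}\inf_{Q\in\mathcal F_h,\,F\in\mathcal H_g}K(Q\|F),\qquad
\frac1{\tau_g^{\rm sep}}=\min_{h\ne g}\mathrm{Ch}(\mathcal H_g,\mathcal F_h).$$

We use the unit-wise set
$$C(z)=\Big\{h:\ \rho(\hat F_z,\mathcal F_h)\le\big(1+\sqrt{2\log(1/\gamma)}\big)/\sqrt T\Big\},\tag{4}$$
which satisfies (2) on $\mathbb P_N$ by Lemma B.1(iii).

**Theorem 2.** *Under Assumption 2, the following hold for each group $g$.*

*(i) Valid confidence sets have threshold $\max\{\tau_g^{\rm est},\tau_g^{\rm imp}\}$. The linked set defined by (3) and (4) is valid and, above this threshold, resolves $g$ with probability tending to one.*

*(ii) If $\tau<\tau_g^{\rm sep}$, every valid separable set resolves $g$ with probability tending to zero. If the classes $\mathcal F_h$ are weakly compact, valid separable sets have threshold $\tau_g^{\rm sep}$.*

*(iii) Estimators have threshold $\tau_g^{\rm est}$.*

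Part (i) identifies the only two obstacles to resolving a group. Below $\tau_g^{\rm est}$, its extreme members resemble extreme members of another group. Below $\tau_g^{\rm imp}$, they resemble an *impostor*, that is, a unit from another group whose distribution is permitted by the model and whose data are typical for that distribution. A separable set must also guard against extreme data from impostors. Hence $\tau_g^{\rm sep}\ge\max\{\tau_g^{\rm est},\tau_g^{\rm imp}\}$.

The gap can be large even for homoscedastic normal errors. Take Example 1 with only a constant regressor, two means $\Delta$ apart, $\mathcal N(0,1)$ errors, and $\kappa$ large given the means. Then $\tau_g^{\rm est}=8/\Delta^2$ and $\tau_g^{\rm imp}=2/\Delta^2$. Choosing $Q=\mathcal N(\mu_g,1)$ and $F'=\mathcal N(\mu_h,1+\Delta^2)$ gives $\tau_g^{\rm sep}\ge2/\log(1+\Delta^2)$. The ratio of the separable threshold to the optimal one is thus at least $\Delta^2/(4\log(1+\Delta^2))$, which is unbounded in $\Delta$.

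### 5.3. Small separation

**Assumption 3.** The model is that of Example 2 with $G=2$, $\mu_1=0$ and $\mu_2=\delta\downarrow0$, and $T\delta^2/\log N\to\tau$. In the design, the errors in group $g$ have a fixed distribution $H_g$ with variance $\sigma_g^2$. It satisfies (1), with the last inequality strict.

Dividing the outcomes by $\delta$, and rescaling $\nu$ with them, gives DO's framework of fixed means and diverging variances. Every sequence with $\log N=o(T)$ can occur.

If $H_1=H_2$, let $I=\int(f')^2/f$ be the Fisher information for location, with $I=\infty$ unless there is an absolutely continuous density $f$. If $H_1\ne H_2$, set $I=\infty$.

To allow heavy tails, let $X_t$ be $y_{it}-\mu_h$ clipped to $[-b,b]$, where $b=\delta^{-2/q}$. The *$(a,V)$-test* rejects group $h$ if
$$\Big|\frac1T\sum_tX_t\Big|>a\delta\qquad\text{and}\qquad\frac1T\sum_tX_t^2\le V.\tag{5}$$

**Theorem 3.** *Under Assumption 3, the following hold for $g=1,2$.*

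*(i) Valid confidence sets have threshold $\max\{8/I,2\sigma_g^2\}$. Let $m\le\log(1/\delta)$ satisfy (3), and let $C(z)$ contain the groups that the $(1/m,m)$-test does not reject. Then the linked set is valid and, above this threshold, resolves $g$ with probability tending to one.*

*(ii) Valid separable sets have threshold $8\sigma_g^2$. Below it, any set that contains the least-squares classification also resolves $g$ with probability tending to zero.*

*(iii) Estimators have threshold $8/I$.*

The second sentence of part (ii) covers DO's unit selection, since their Theorem 5 requires least-squares membership estimates.

The ratio of the thresholds in (ii) and (i) is $\min\{I\sigma_g^2,4\}$. Normal errors with different variances in the two groups already give the full factor of four. In that design, memberships can be estimated without error for every $\tau>0$, but group $g$ cannot be resolved if $\tau<2\sigma_g^2$.

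### 5.4. A bounded number of periods

**Proposition 1.** *Let $y_{it}=\mu_{g_i^0}+u_{it}$ with $G=2$, $\mu_1=0$ and $\mu_2=1$. Let $\mathcal F_g$ be defined by $\mathbb Ey=\mu_g$ and $\mathbb Ey^8\le3^8$. Consider the design with errors uniform on $[-1/3,1/3]$.*

*(i) There are $m$, $\gamma$ and $T_0$, depending only on $\alpha$, such that the following holds for all $T\ge T_0$ and $N\ge m+2$. The linked set based on (4) has coverage at least $1-\alpha$ on $\mathbb P_N$, and $P^*(\widehat C^{\rm L}=\{g^0\})\ge1-\alpha$.*

*(ii) If $2^T=o(N)$, every valid separable set resolves a given group with probability tending to zero.*

# Appendix

## A. Proofs of main results

We write $[N]=\{1,\dots,N\}$, $F\phi=\int\phi\,dF$, and $F^T$ for the $T$-fold product of $F$. "With high probability" means with probability tending to one. The law of $Z_i$ for a member of group $g$ is $M_g=\int F^T\,\Pi_g(dF)$.

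Let $Q$ be a distribution of one period and $M$ a distribution of a time series. Both may depend on $N$. We say that $Q$ is *hidden in* $M$ if, for every sequence of events $E_N$,
$$M(E_N)=O(1/N)\quad\Longrightarrow\quad Q^T(E_N)\to0 .$$
The supporting lemmas are in Appendix B.

### Proof of Theorem 1

For $S\subset[N]$, a length $\ell$ and a group $g$, define $V_g(S,\ell)$ as follows. It contains the units of $S$ from which a path in $S$, with steps of length at most $\ell$, leads to a unit $j$ with $g\in C(Z_j)$. Paths without steps are allowed. This set is increasing in $S$ and $\ell$, and
$$g\in\widehat C_i^{\rm L}\iff i\in V_g([N],\hat r+w).$$

*Step 1: leaving one unit out.* Fix $i$ and put $g=g_i^0$. Let $r_{-i}\le\hat r$ be the spacing computed without unit $i$. Define
$$V_{-i}=V_g([N]\setminus\{i\},\,r_{-i}+w),\qquad
A_i=\{z:\ g\notin C(z),\ \ \rho(z,Z_j)>r_{-i}+w\ \text{ for all }j\in V_{-i}\}.$$
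Since $V_{-i}\subset V_g([N],\hat r+w)$, the event $g\notin\widehat C_i^{\rm L}$ implies $Z_i\in A_i$.

The set $A_i$ depends only on the other units. Given their data, it has probability at most $\gamma$ by (2). Let $A_i^w=\{z:\rho(z,A_i)<w\}$, and call $i$ *pivotal* if $Z_i\in A_i^w\setminus A_i$. Applying Lemma B.2 conditionally on the other units gives
$$P\big(g_i^0\notin\widehat C_i^{\rm L}\big)\le4\gamma\,P(i\text{ is pivotal}).\tag{6}$$

*Step 2: counting pivotal units.* A pivotal unit $i$ has two properties.

(a) Since $Z_i\in A_i^w$, we have $\rho(Z_i,Z_j)>r_{-i}$ for all $j\in V_{-i}$.

(b) Since $Z_i\notin A_i$, we have $i\in V_{g_i^0}([N],r_{-i}+w)$.

Let $U$ attain the maximum that defines $\hat r$. For $i\notin U$ we have $r_{-i}=\hat r$.

Take distinct pivotal units $i,j\notin U$ with the same true group $g$. By (b), each is connected in the graph of links to a unit that accepts $g$. Name them so that $j$ needs no more steps than $i$ to reach such a unit. A shortest path from $j$ then avoids $i$, because every later unit on it needs strictly fewer steps than $j$. Hence $j\in V_{-i}$, and (a) gives $\rho(Z_i,Z_j)>\hat r$.

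By the definition of $\hat r$, at most $m$ units can be pairwise farther apart than $\hat r$. So each group has at most $m$ pivotal units outside $U$. In every sample, the number of pivotal units is therefore at most $Gm+m+1\le(G+2)m$. Summing (6) over $i$ completes the proof. ∎

### Proof of Theorem 2

*Step 1: the linked set.* Validity follows from Theorem 1. Let $\tau$ exceed the threshold in (i), and choose $c$ with
$$1/\tau<c<\min\{1/\tau_g^{\rm est},1/\tau_g^{\rm imp}\}.$$
Use the sets $B_c(\cdot)$ of Lemma B.3. The compact set $B_c(\mathcal H_g)$ is disjoint from the closed set $\bigcup_{h\ne g}(B_c(\mathcal H_h)\cup\mathcal F_h)$. Call their distance $3\epsilon>0$.

Since $Ne^{-cT}\to0$, Lemma B.3 shows that with high probability every $\hat F_{Z_i}$ is within $\epsilon$ of $B_c(\mathcal H_{g_i^0})$. Each member of $g$ is then at distance at least $\epsilon$ from every non-member and from every $\mathcal F_h$ with $h\ne g$.

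Total boundedness and $m\to\infty$ give $\hat r\to0$ uniformly over samples. Both $w$ and the critical value in (4) also vanish. So members of $g$ are linked only to each other, and none of them accepts another group. As $g^0\in\widehat C^{\rm L}$ with high probability, $g$ is resolved.

*Step 2: the other upper bounds.* If $\tau>\tau_g^{\rm est}$, choose $1/\tau<c<1/\tau_g^{\rm est}$. Let $3\epsilon>0$ be the distance from $B_c(\mathcal H_g)$ to $\bigcup_{h\ne g}B_c(\mathcal H_h)$. Selecting the units within $\epsilon$ of $B_c(\mathcal H_g)$ recovers group $g$ with high probability.

If $\tau>\tau_g^{\rm sep}$ and the classes are compact, choose $1/\tau<c<1/\tau_g^{\rm sep}$. Let $3\epsilon>0$ be the distance from $B_c(\mathcal H_g)$ to $\bigcup_{h\ne g}B_c(\mathcal F_h)$, and set
$$C_i(z)=\{h:\rho(\hat F_z,B_c(\mathcal F_h))\le\epsilon\}.$$
By Lemma B.3, the product of these sets has non-coverage probability $O(Ne^{-cT})=o(1)$ uniformly over $\mathbb P_N$. By the same lemma, it resolves $g$ with high probability.

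*Step 3: lower bounds.* Suppose that $\tau K(Q\|F)<1$. By the law of large numbers, under $Q^T$,
$$\log\frac{dQ^T}{dF^T}=\big(\tau K(Q\|F)+o_p(1)\big)\log N .$$
So $Q$ is hidden in $F^T$ by Lemma B.4(i). If also $F\in\mathcal H_h$, upper semicontinuity extends the inequality $\tau K(Q\|\cdot)<1$ to a neighborhood of $F$ in $\mathcal H_h$. This neighborhood has positive $\Pi_h$-probability, so $Q$ is hidden in $M_h$ by Lemma B.4(ii).

Consequently, the inequalities $\tau<\tau_g^{\rm est}$, $\tau<\tau_g^{\rm imp}$ and $\tau<\tau_g^{\rm sep}$ supply the hypotheses of parts (i), (ii) and (iii) of Lemma B.5, respectively. ∎

### Proof of Theorem 3

Let $h$ be the group other than $g$. Let $F_1,F_2$ be the design distributions of $y_{it}$ in the two groups. Put $s=\sqrt{\log N/T}$, so that $\delta/s\to\sqrt\tau$.

*Step 1: the links are short.* We show that $\hat r+w=o_p(s)$. By (3), $w=o(s)$.

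Fix $\epsilon>0$ and split $\Psi=\Psi_\epsilon+R_\epsilon$ as in Lemma B.1(i). Apply Lemma B.1(iii) with $x=2\sqrt{\log N}$. With probability at least $1-2/N$, two bounds hold for every unit. The time average of $\Psi_\epsilon$ is within $3s$ of its group's mean, and that of $R_\epsilon$ is within $3\epsilon s$ of its group's mean.

The averages of $\Psi_\epsilon$ lie in a fixed finite-dimensional space. There, a ball of radius $3s$ is covered by $n_\epsilon$ balls of radius $\epsilon s$, with $n_\epsilon$ independent of $N$. Once $m\ge2n_\epsilon$, any $m+1$ units include two that share a group and a small ball. Their distance is at most $2\epsilon s+6\epsilon s$. Thus $\hat r\le8\epsilon s$ with high probability.

*Step 2: the groups are apart if $\tau>8/I$.* Suppose first that $H_1\ne H_2$. Then $\rho(F_1,F_2)\to\rho(H_1,H_2)>0$. By Lemma B.1(iii), with high probability every unit is within $3s$ of its own distribution.

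Now let $H_1=H_2=H$. Huber (1981, Theorem 4.2) shows that $I$ is the supremum of $(H\phi')^2/H\phi^2$ over compactly supported $C^1$ functions with $H\phi^2>0$. By mollification, there are $\phi\in C_c^\infty$ and $k>2$ with
$$\tau(H\phi')^2>4kH\phi^2>0 .$$
In both groups, $\phi(y_{it})$ is bounded and has variance at most $H\phi^2+o(1)$. By Bernstein's inequality, all $N$ time averages of $\phi(y_{it})$ are within $s\sqrt{kH\phi^2}$ of their means, except with probability at most $N^{1-k/2+o(1)}$. The two means differ by
$$\delta\big(|H\phi'|+o(1)\big)=s\big(\sqrt\tau\,|H\phi'|+o(1)\big).$$
So the averages in the two groups are separated by a gap of order $s$.

In both cases, assigning each unit to the nearer distribution or the nearer mean makes no error with high probability. This is the upper bound in (iii). Using Lemma B.1(ii) in the second case, there is also $c>0$ such that, with high probability, units in different groups are at $\rho$-distance at least $cs$.

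*Step 3: upper bounds in (i) and (ii).* Apply Lemma B.6 with $(a,V)=(1/m,m)$. The level of the test is at most $2N^{-c'/m^3}+o(1/N)$ for some $c'>0$. By (3), this is eventually below $\gamma$, so Theorem 1 gives validity. If $\tau>2\sigma_g^2$, the lemma also shows that with high probability every member of $g$ rejects $h$. If in addition $\tau>8/I$, Steps 1 and 2 exclude links between the groups. Hence $g$ is resolved with high probability.

If $\tau>8\sigma_g^2$, fix $V$ and $\eta$ with $\sigma_g^2<V<(1+\eta)V<\tau/8$. Let every unit accept $g$ and apply the $(1/2,V)$-test to $h$. Both error probabilities in Lemma B.6 are $o(1/N)$. This separable set is therefore valid and resolves $g$ with high probability.

*Step 4: the lower bounds $2\sigma_g^2$ and $8\sigma_g^2$.* Fix $\eta>0$. Truncating, centering and rescaling $u$ gives a bounded function $\psi$ such that, under $H_g$,
$$\mathbb E\psi(u)=0,\qquad\mathbb E[u\psi(u)]=1,\qquad\mathbb E\psi(u)^2\le(1+\eta)/\sigma_g^2 .$$
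Put $d=\mu_h-\mu_g$. For $\theta\in[0,1]$ and large $N$, let $Q_\theta$ be the law of $\mu_g+u$ when $u$ has density $1+\theta d\psi$ with respect to $H_g$. Its mean is $\mu_g+\theta d$, and $Q_0=F_g$. The second and $q$th absolute central moments of $Q_1$ converge to those of $H_g$, so $Q_1\in\mathcal F_h$ for large $N$.

By Taylor expansion, under $Q_\theta$ the variable $\log(dQ_\theta/dQ_{\theta'})$ has mean $\frac12(\theta-\theta')^2\delta^2H_g\psi^2+O(\delta^3)$ and variance $O(\delta^2)$. Chebyshev's inequality and Lemma B.4(i) show that $Q_\theta$ is hidden in $Q_{\theta'}^T$ whenever
$$(1+\eta)\,\tau\,(\theta-\theta')^2<2\sigma_g^2 .$$
For small $\eta$, this has three consequences.

- If $\tau<2\sigma_g^2$, then $Q_1$ is hidden in $M_g=F_g^T$, and Lemma B.5(ii) applies.
- If $\tau<8\sigma_g^2$, then $Q_{1/2}$ is hidden in both $M_g$ and $Q_1^T$, and Lemma B.5(iii) applies.
- If $\tau<8\sigma_g^2$, then $Q_\theta$ is hidden in $M_g$ for some $\theta>1/2$. Let $E_N$ be the event that the time average of $y$ is closer to $\mu_h$ than to $\mu_g$. Since $Q_\theta^T(E_N)\to1$, we have $NM_g(E_N)\to\infty$. So with high probability least squares misclassifies a member of $g$.

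*Step 5: the lower bound $8/I$.* We may assume $I<\infty$, so that the errors have a common absolutely continuous density $f$. Put $\xi_1(y)=\sqrt{f(y)}$ and $\xi_2(y)=\sqrt{f(y-\delta)}$. A location family with finite Fisher information is differentiable in quadratic mean (Lehmann and Romano 2005, Corollary 12.2.1). That is,
$$\frac{\xi_2-\xi_1}{\delta}\to-\frac{f'}{2\sqrt f}\,1\{f>0\}\quad\text{in }L^2 .$$
Hence $A:=\int\xi_1\xi_2=1-I\delta^2/8+o(\delta^2)$.

Let $Q$ have density $\xi_1\xi_2/A$, and put $\ell=\log(\xi_2/\xi_1)$. Then, $Q$-almost surely, $dQ/dF_1=e^{\ell}/A$ and $dQ/dF_2=e^{-\ell}/A$. The inequality $x\log^2x\le(x-1)^2$ gives $Q\ell^2=O(\delta^2)$. Since $\int\xi_1^2=\int\xi_2^2$,
$$2A\,Q\ell=\int(\xi_2-\xi_1)^2\,\omega(\xi_2/\xi_1),\qquad\omega(x)=\frac{2x\log x-x^2+1}{(x-1)^2}.$$
The function $\omega$ extends continuously to $[0,\infty]$, with $\omega(1)=0$. The factor $(\xi_2-\xi_1)^2/\delta^2$ converges in $L^1$ to a function that vanishes outside $\{f>0\}$, and $\xi_2/\xi_1\to1$ on that set. Dominated convergence gives $Q\ell=o(\delta^2)$.

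Therefore, under $Q^T$, both $\log(dQ^T/dF_1^T)$ and $\log(dQ^T/dF_2^T)$ equal $(\tau I/8+o_p(1))\log N$. If $\tau<8/I$, then $Q$ is hidden in $M_1$ and $M_2$, and Lemma B.5(i) applies. ∎

### Proof of Proposition 1

(i) Let $\mathcal A_g$ be the compact set of all distributions on $[\mu_g-1/3,\mu_g+1/3]$. For $h\ne g$, it is disjoint from the closed set $\mathcal A_h\cup\mathcal F_h$. Let $\epsilon>0$ be the smaller of the two resulting distances.

By total boundedness, there is $m$ such that $\hat r<\epsilon/2$ in every sample. Put $\gamma=\alpha/(16m)$, so that Theorem 1 gives coverage at least $1-\alpha$. Choose $T_0$ so that $w$ and the critical value in (4) are below $\epsilon/2$. Under the design, $\hat F_{Z_i}\in\mathcal A_{g_i^0}$ for all $i$. Hence $\widehat C^{\rm L}\subset\{g^0\}$, with equality whenever the set covers.

(ii) Let $F_g$ be the design distribution in group $g$. Let $F$ be the equal mixture of $F_g$ and its reflection about $\mu_h$. Then $F\in\mathcal F_h$ and $F_g^T\le2^TF^T$. If $2^T=o(N)$, then $F_g$ is hidden in both $F^T$ and $M_g=F_g^T$. Now apply Lemma B.5(iii). ∎

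## B. Lemmas

For $a\in\mathbb R^p$, let $\Psi(a)\in L^2(\nu)$ be the function $v\mapsto1\{a\le v\}$. Then $\|\Psi(a)\|\le1$ and $F=\int\Psi\,dF$.

**Lemma B.1** (Properties of the distance).

*(i) For every $\epsilon>0$ we can write $\Psi=\Psi_\epsilon+R_\epsilon$, where $\Psi_\epsilon$ is measurable and takes finitely many values, $\|\Psi_\epsilon\|\le1$ and $\|R_\epsilon\|\le\epsilon$. The set of all distributions is totally bounded under $\rho$.*

*(ii) For each $\phi\in C_c^\infty(\mathbb R^p)$ there is $C_\phi$ with $|F\phi-F'\phi|\le C_\phi\,\rho(F,F')$. The distance $\rho$ metrizes weak convergence.*

*(iii) Let $\bar X$ be the average of $T$ independent random elements of $L^2(\nu)$ with norms at most $b$. Then, for $x>0$,*
$$P\big(\|\bar X-\mathbb E\bar X\|>b(1+x)/\sqrt T\big)\le e^{-x^2/2}.$$

*Proof.* (i) With $\Phi$ the standard normal distribution function,
$$\|\Psi(a)-\Psi(a')\|^2\le\sum_k|\Phi(a_k)-\Phi(a_k')| .$$
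Partition $\mathbb R^p$ into finitely many rectangles on which each $\Phi(a_k)$ varies by at most $\epsilon^2/p$. On each rectangle, let $\Psi_\epsilon$ be the value of $\Psi$ at one of its points. Every $F$ is within $\epsilon$ of $\int\Psi_\epsilon\,dF$, which lies in a bounded finite-dimensional set.

(ii) We have $\phi(a)=(-1)^p\int1\{a\le v\}\,\partial_1\cdots\partial_p\phi(v)\,dv$. This is the inner product of $\Psi(a)$ with a fixed element of $L^2(\nu)$, which gives the inequality. So $\rho$-convergence to a distribution implies weak convergence. Conversely, weak convergence gives convergence of the distribution functions $\nu$-almost everywhere, and hence in $L^2(\nu)$.

(iii) The norm has expectation at most $b/\sqrt T$ and changes by at most $2b/T$ when one term is replaced. Apply the bounded differences inequality. ∎

**Lemma B.2** (Growth of rare sets). *Let $P$ be the law of a time series $Z$ with independent periods, and write $A^s=\{z:\rho(z,A)<s\}$. If $P(A)\le\gamma\le1/4$ and $w=2\log_2(1/\gamma)/\sqrt T$, then*
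$$P(A)\le4\gamma\,P(A^w\setminus A).$$

*Proof.* The map $z\mapsto\hat F_z$ is continuous and moves by at most $1/T$ when one period changes. Put $s=2/\sqrt T$. For a non-empty measurable set $B$, let $f(z)=(1-\rho(z,B)/s)_+$.

Let $Z^{(t)}$ be $Z$ with period $t$ redrawn independently. The Efron–Stein inequality (Boucheron, Lugosi, and Massart 2013, Theorem 3.1) states that
$$\operatorname{Var}f(Z)\le\sum_t\mathbb E\big(f(Z)-f(Z^{(t)})\big)_+^2 .$$
Each squared term is at most $1/(4T)$ and vanishes unless $Z\in B^s$. So $\operatorname{Var}f(Z)\le P(B^s)/4$.

On the other hand, $f=1$ on $B$ and $f=0$ outside $B^s$. With $Z'$ an independent copy of $Z$,
$$\operatorname{Var}f(Z)=\tfrac12\mathbb E\big(f(Z)-f(Z')\big)^2\ge P(B)\big(1-P(B^s)\big).$$
Together, the two bounds give $P(B^s)\ge\min\{1/2,2P(B)\}$.

Iterate this $\lfloor\log_2(1/\gamma)\rfloor$ times, starting from $A$. By the triangle inequality,
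$$P(A^w)\ge\min\Big\{\frac12,\frac{P(A)}{2\gamma}\Big\}=\frac{P(A)}{2\gamma}.$$
Finally, subtract $P(A)\le P(A)/(4\gamma)$. ∎

**Lemma B.3** (Range of the empirical distributions). *For $0<c<\infty$, let $B_c(\mathcal A)=\{Q:K(Q\|F)\le c\text{ for some }F\in\mathcal A\}$. This set is compact if $\mathcal A$ is. For each $\epsilon>0$ there is $n(\epsilon)<\infty$ such that, for all $T$ and all $F\in\mathcal A$,*
$$F^T\big(\rho(\hat F_z,B_c(\mathcal A))>\epsilon\big)\le n(\epsilon)\,e^{-cT}.$$

*Proof.* Let $\mathcal A$ be compact. The inequality $Q(E)\log(1/F(E))\le K(Q\|F)+\log2$ shows that $B_c(\mathcal A)$ is tight. Joint lower semicontinuity of $K$ shows that it is closed.

For the bound, cover all distributions by $n(\epsilon)$ closed balls of radius $\epsilon/2$. Let $U$ be a ball that contains a point farther than $\epsilon$ from $B_c(\mathcal A)$. Then $U$ is disjoint from $B_c(\mathcal A)$.

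Suppose that $F^T(\hat F_z\in U)>0$, and let $R=F^T(\cdot\mid\hat F_z\in U)$. All one-period marginals of $R$ equal $Q=\mathbb E_R\hat F_z$, and $Q\in U$ by Jensen's inequality. Since $K$ is superadditive with respect to a product measure,
$$-\log F^T(\hat F_z\in U)=K(R\|F^T)\ge T\,K(Q\|F)>cT .$$
Sum over these balls. ∎

**Lemma B.4** (Hidden distributions).

*(i) If $Q\ll F$ and $Q^T(dQ^T/dF^T\le N^{1-\epsilon})\to1$ for some $\epsilon>0$, then $Q$ is hidden in $F^T$.*

*(ii) Let $\Pi$ be fixed. If $Q$ is hidden in $F^T$ for all $F$ in a set of positive $\Pi$-probability, then $Q$ is hidden in $\int F^T\,\Pi(dF)$.*

*(iii) If $Q$ is hidden in $M$, there are $\epsilon_N\to0$ and events $E_N$ such that $Q^T(E_N)\to1$ and $Q^T\le\epsilon_NN\,M$ as measures on $E_N$.*

*(iv) If $Q$ is hidden in $M$ and in $M'$, then $N\int\min\{dM,dM'\}\to\infty$.*

*Proof.* (i) For any events, $Q^T(E_N)\le N^{1-\epsilon}F^T(E_N)+o(1)$.

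(ii) Suppose that $Q^T(E_N)$ stays away from zero along a subsequence. Along it, $NF^T(E_N)\to\infty$ for every $F$ in the given set. By Fatou's lemma, $N\int F^T(E_N)\,\Pi(dF)\to\infty$ along the same subsequence.

(iii) Take densities with respect to a common measure. For fixed $\epsilon$, the event $\{dQ^T>\epsilon N\,dM\}$ has $M$-probability at most $1/(\epsilon N)$. Its $Q^T$-probability therefore vanishes. Let $\epsilon=\epsilon_N$ decrease slowly enough.

(iv) Apply (iii) to both measures, with a common $\epsilon_N$ and events $E_N,E_N'$. The integral is at least $Q^T(E_N\cap E_N')/(\epsilon_NN)$. ∎

**Lemma B.5** (Lower bounds). *Let $h\ne g$. Under $P^*$, the following hold.*

*(i) If some $Q$ is hidden in $M_g$ and in $M_h$, every estimator recovers group $g$ with probability $o(1)$. Every valid set then resolves $g$ with probability at most $\alpha+o(1)$.*

*(ii) If some $Q\in\mathcal F_h$ is hidden in $M_g$, every valid set resolves $g$ with probability at most $\alpha+o(1)$.*

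*(iii) If some $Q$ is hidden in $M_g$ and in $F^T$, where $F\in\mathcal F_h$, every valid separable set resolves $g$ with probability $o(1)$.*

*Proof.* (i) Given the data, the indicators $1\{g_i^0=g\}$ are independent. The best estimator therefore guesses each of them by its Bayes rule. Its success probability is at most
$$\Big(1-\min\{\pi_g,\pi_h\}\int\min\{dM_g,dM_h\}\Big)^N,$$
which vanishes by Lemma B.4(iv).

Given a confidence set, estimate group $g$ by the units to which all its elements assign $g$. This estimate is correct whenever the set covers $g^0$ and resolves $g$. The second claim follows.

(ii) Fix $\lambda>0$ and define a law $P'$ as follows. Independently with probability $\lambda/N$, each unit is an impostor with true group $h$ and distribution $Q$. The other units follow the design. Give impostors the *tag* $g$, and tag all other units with their true group.

Let $\Lambda$ be the law of $(g_i^0,Z_i)$ under $P^*$, and let $\delta_g$ be the point mass at $g$. Under $P'$, the pairs of tag and time series are i.i.d. with law
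$$\Lambda'=(1-\lambda/N)\,\Lambda+(\lambda/N)\,\delta_g\otimes Q^T .$$
Take $E_N$ from Lemma B.4(iii), and define $\Lambda''$ in the same way with $Q^T(\cdot\mid E_N)$ in place of $Q^T$. The total variation distance between $(\Lambda')^N$ and $(\Lambda'')^N$ is at most $\lambda Q^T(E_N^c)=o(1)$.

The density of $\delta_g\otimes Q^T(\cdot\mid E_N)$ with respect to $\Lambda$ is at most $\epsilon_NN/(\pi_gQ^T(E_N))=o(N)$. Hence
$$\chi^2(\Lambda'',\Lambda)\le(\lambda/N)^2\,o(N)=o(1/N).$$
The $\chi^2$-divergence between the $N$-fold products is then $(1+o(1/N))^N-1=o(1)$. So $(\Lambda')^N$ and $\Lambda^N$ are at total variation distance $o(1)$.

Let $\mathcal R$ be the event that $\widehat C$ is non-empty and each of its elements assigns $g$ to all units tagged $g$. Under $P'$, if $\mathcal R$ occurs and there is an impostor, then $\widehat C$ does not cover. Since $P'$ is a mixture of elements of $\mathbb P_N$, validity gives
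$$P^*(\widehat C\text{ resolves }g)\le P'(\mathcal R)+o(1)\le\alpha+e^{-\lambda}+o(1).$$
Let $\lambda\to\infty$.

(iii) Put $e_i=F^T(h\notin C_i)$ and $b_i=M_g(h\in C_i)$. Validity when all units belong to $h$ and have distribution $F$ gives $\prod_i(1-e_i)\ge1-\alpha-o(1)$. Hence $\sum_ie_i=O(1)$.

Since $e_i+b_i\ge\int\min\{dF^T,dM_g\}$, Lemma B.4(iv) gives $\sum_ib_i\to\infty$. Group $g$ is resolved only if none of its members accepts $h$. This has probability $\prod_i(1-\pi_gb_i)\to0$. ∎

**Lemma B.6** (The clipped test). *Let Assumption 3 hold, let $h\ne g$ and fix $\eta>0$. Let $m\le\log(1/\delta)$, $1/m\le a\le1/2$, $V\le m$ and $\liminf V>\sigma_g^2$. Uniformly over $\mathcal F_h$, the test (5) rejects $h$ with probability at most*
$$2N^{-(1-o(1))\,\tau a^2/(2(1+\eta)V)}+o(1/N).$$
*For a member of $g$ in the design, it fails to reject $h$ with probability at most*
$$N^{-(1-o(1))\,\tau(1-a)^2/(2\sigma_g^2)}+o(1/N).$$

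*Proof.* We use $b\delta=\delta^{1-2/q}\to0$ and $b^{1-q}=\delta\cdot\delta^{1-2/q}$. Also, $T/\log N$ and $T/(b^2\log N)$ both diverge.

Consider a distribution in $\mathcal F_h$ with variance $v$. Suppose first that $v\le(1+\eta)V$. Then
$$|\mathbb EX_t|\le\kappa v^{q/2}b^{1-q}=o(a\delta),\qquad\operatorname{Var}X_t\le(1+\eta)V .$$
Bernstein's inequality applied to the first condition in (5) gives the first term of the bound.

Suppose next that $v>(1+\eta)V$. Fix $B$ with $1-\kappa B^{1-q/2}>1/(1+\eta)$, and let $W_t=\min\{u_t^2/v,B\}$. Then $\mathbb EW_t\ge1-\kappa B^{1-q/2}$. For large $N$ we have $b^2\ge(1+\eta)VB$, so that $X_t^2\ge(1+\eta)VW_t$. Rejection thus requires the average of the $W_t$ to be at most $1/(1+\eta)$. By Hoeffding's inequality, this has probability at most $e^{-cT}=o(1/N)$ for a constant $c>0$.

For a member of $g$, we have $|\mathbb EX_t|=\delta(1+o(1))$ and $\operatorname{Var}X_t\le\sigma_g^2$. By Bernstein's inequality, the first condition in (5) fails with probability at most the first term of the second bound. Finally, $0\le X_t^2\le b^2$, $\mathbb EX_t^2\le\sigma_g^2+\delta^2$ and $\operatorname{Var}X_t^2\le b^2\,\mathbb EX_t^2$. By Bernstein's inequality again, the second condition fails with probability at most $e^{-cT/b^2}=o(1/N)$ for some $c>0$. ∎
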